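# Lower Bounds for Clausal Decompositions of the Global Cardinality Constraint with a Variable Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A special purpose propagator makes the global cardinality constraint (*gcc*) bounds consistent in linear time after sorting. The known decompositions with the same strength use one counter per interval of values, about $nd^2$ literals for $n$ variables and $d$ values. We show that this cost is unavoidable when one occurrence bound is itself a variable to be pruned and $n \ge d^4\log_2 d$. For suitable values of the other bounds, every formula on which unit propagation enforces bounds consistency has size $\Omega(nd^2)$. This holds with upper bounds alone and with lower bounds alone. For domain consistency, again with one variable bound and suitable constant ones, we obtain $\Omega(n2^d)$ when $n\ge d^3 4^d$. The results are unconditional, and for the upper bound constraint they are tight within a factor $O(\log n)$.

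## 1 Introduction

A solver can support a global constraint in two ways. It can call a propagator written for that constraint, or it can replace the constraint by simpler ones, such as clauses. The second approach is portable and works well with clause learning. It is therefore natural to ask how large a decomposition must be if it is to prune as much as the propagator.

We study this question for the *gcc*, which limits from below and from above the number of variables that take each value. Régin [14] showed how to make it domain consistent. Quimper, van Beek, López-Ortiz, Golynski and Sadjad [11] split it into an upper bound constraint (*ubc*) and a lower bound constraint (*lbc*), and made each bounds consistent in linear time after sorting. Katriel and Thiel [8] obtained a linear time algorithm that also prunes the occurrence counts when these are variables. One motivation in [11] was the weak pruning of the decomposition into "atleast" and "atmost" constraints. Bessiere *et al.* [2] later recovered bounds consistency with a decomposition that counts the variables in every interval of values (see also [6]). It has $\Theta(nd^2)$ Boolean variables, although $O(nd)$ suffice to represent the domains.

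Two kinds of lower bounds on clausal decompositions are relevant here. Bessiere, Katsirelos, Narodytska and Walsh [4] related decompositions to monotone circuits, so that circuit lower bounds for matching [5, 12, 13] apply to domain consistency of *alldifferent* and the *gcc*. Rao's bound [12] gives $2^{\Omega(\sqrt d)}$. These results do not apply to bounds consistency, which has decompositions of polynomial size. There are also precise bounds for the at-most-one constraint [9], but they are linear. It was suggested in [3] that a propagator may be justified by giving the same pruning as a decomposition in less space. We know of no earlier result that excludes size $O(nd\log n)$ for bounds consistency of the *gcc*, with or without variable bounds.

In this paper we prove such a separation for a *ubc* or an *lbc* in which one bound is a variable that must also be pruned. With the other bounds suitably chosen, bounds consistency requires size $\Omega(nd^2)$ when $n\ge d^4\log_2 d$, and domain consistency requires size $\Omega(n2^d)$ when $n\ge d^34^d$. For the *ubc*, one counter per potential Hall set is then optimal within a logarithmic factor. The lower bounds also hold for a *ubc* with constant bounds conjoined with a chain of inequalities. They do not cover a *gcc* with constant bounds and no side constraint.

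## 2 Background

Let $X$ be a set of $n$ variables, each with the same initial domain $D$ of $d$ consecutive integers. A *ubc* requires each value $v$ to be taken at most $u_v$ times, and an *lbc* requires it to be taken at least $l_v$ times. We write $u(H)=\sum_{v\in H}u_v$ and $S+x=S\cup\{x\}$.

**Local Consistency** A constraint is *domain consistent* if every value of every variable occurs in a solution that respects the domains. It is *bounds consistent* if the smallest and largest value of every variable each occur in a solution that keeps all variables between their smallest and largest values.

The *interface literals* of a variable $x$ are $[x=v]$, $[x\le v]$ and their negations. We write $[x\ge v]$ for $\neg[x\le v-1]$. A domain *entails* a literal if the literal is true for every value in the domain.

**Decomposition** A decomposition of a constraint is a formula $F$ in conjunctive normal form, over interface literals and auxiliary Boolean variables, such that every solution of the constraint extends to a model of $F$. Its *size* $|F|$ is its number of literal occurrences. It *enforces* a local consistency if unit propagation, started from the literals entailed by any current domains, either finds a conflict or ends with exactly the interface literals entailed by some locally consistent domains.

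The usual channelling clauses [10] keep the two kinds of interface literals in agreement, and their size is linear in the total domain size. Using both kinds is therefore no real restriction.

In our constraints, $D$ consists of a *centre* value $0$, a *spare* value, and $p=d-2$ *side* values. A positive integer $c$ serves as the bound for every side value. We put $k=pc$ and assume $k\le n/4$. We consider three constraints.

- $\mathcal U$ is the *ubc* with $u_v=c$ for the side values, no limit on the spare value, and $u_0=N$, where $N\in[0,n]$ is a variable.
- $\mathcal L$ is the *lbc* with $l_v=c$ for the side values and $l_0=0$, in which the lower bound of the spare value is a variable $N\in[0,n]$.
- $\mathcal P$ is a *ubc* on $X\cup\{w_1,\dots,w_n\}$ conjoined with $0\le w_1\le\dots\le w_n$. It has $u_0=n$, $u_v=c$ for the side values, and no limit on the spare value.

The spare value is always the largest value in $D$.

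*Example 1.* Let the side values be $\pm1,\pm2$ and let $c=2$. If seven variables of $\mathcal U$ have domain $[-1,1]$, at most four of them can avoid the centre, so bounds consistency gives $N\ge3$. If one of these domains is widened to $[-2,1]$ or to $[-1,2]$, only $N\ge2$ follows. Thus both bounds of each variable matter.

## 3 Counting by Unit Propagation

Fix a nonempty family $\mathcal E$ of subsets of $D$, called *windows*. Every window contains the centre and omits the spare value. For a window $E$, let $k_E=c(|E|-1)\le k$. If $k_E+t+1$ variables are confined to $E$ and each side value is used at most $c$ times, then more than $t$ variables take the centre. We bound the size of any formula that draws this conclusion for every window.

The argument runs as follows. We confine $k_E+t$ random variables to a random window $E$, and then confine one more. If the formula is small, it must share its deductions among different windows. This lets us imitate the effect of the last variable by placing a few variables outside $E$. We obtain a solution with only $t$ variables at the centre in which the formula still concludes that there are more.

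Three ingredients are standard. Unit propagation is read as a monotone computation, as in [4]. Transferring a computation to an input on which its conclusion is false is the idea behind the approximation and fusion methods [13, 16]. Averaging over a random insertion order is familiar from backwards analysis [15].

### 3.1 Nodes and Closures

For each clause of $F$ and each literal $\ell$ in it, form a *rule*. Its conclusion is $\ell$, and its premises are the negations of the other literals of the clause. A *node* is a rule, a literal of $F$, or the negation of such a literal. The number $m$ of nodes is at most $3|F|$.

For $S\subseteq X$, give the variables of $S$ the domain $E$ and leave all other domains unchanged. The nodes entailed by these domains are the *inputs*. The *closure* $R_E(S)$ is the smallest set of nodes that contains the inputs, every rule whose premises it contains, and the conclusion of every rule it contains. It grows with $S$.

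A literal *holds* in a model of $F$ if it is true, and a rule holds if all its premises are true. If a rule holds, so does its conclusion.

**Balanced assignment** An assignment $\sigma:X\to D$ is balanced if it uses every side value exactly $c$ times.

**Counting** The formula $F$ *counts* $\mathcal E$ if there are a model $\mu(\sigma)$ for each balanced $\sigma$, and a literal $o_t$ for each integer $0\le t<n/4$, such that for all $E\in\mathcal E$ and $S\subseteq X$:

- (C1) if $\sigma(S)\subseteq E$, then every node of $R_E(S)$ holds in $\mu(\sigma)$;
- (C2) if $\sigma$ uses the centre exactly $t$ times, then $o_t$ is false in $\mu(\sigma)$;
- (C3) if $|S|=k_E+t+1$, then $o_t\in R_E(S)$.

**Lemma 1.** *Let $F$ be a decomposition of $\mathcal U$, $\mathcal L$ or $\mathcal P$. If $F$ enforces domain consistency, it counts every family of windows. If $F$ enforces bounds consistency, it counts every family of windows that are intervals.*

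*Proof.* Extend a balanced $\sigma$ that uses the centre $t$ times to a solution, and choose $o_t$, as follows.

| Constraint | Extension of $\sigma$ | $o_t$ |
|---|---|---|
| $\mathcal U$ | $N=t$ | $[N\ge t+1]$ |
| $\mathcal L$ | $N=n-k-t$ | $[N\le n-k-t-1]$ |
| $\mathcal P$ | $w_1=\dots=w_{n-t}=0$, the other $w_i$ spare | $[w_{n-t}\ge1]$ |

Let $\mu(\sigma)$ be a model extending this solution. Then (C2) is immediate, and (C1) follows by induction on the closure.

For (C3), confine $k_E+t+1$ variables to $E$. Some balanced assignment respects these domains, so unit propagation finds no conflict. Every solution that respects them satisfies $o_t$:

- In $\mathcal U$, at least $t+1$ of the confined variables take the centre.
- In $\mathcal L$, another $k-k_E$ variables are needed for the side values outside $E$. At most $n-k-t-1$ remain for the spare value.
- In $\mathcal P$, at most $n-t-1$ of the $w_i$ take the centre.

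Hence any locally consistent subdomains entail $o_t$, where for bounds consistency we use that $E$ is an interval. The starting domains do not entail $o_t$, so unit propagation derives it. □

The same proof applies if $N$ must equal the number of occurrences that it bounds, as in the *gcc* with count variables [8].

### 3.2 A Random Experiment

From now on assume that $F$ counts $\mathcal E$. Let $T=\lceil n/4\rceil$ and fix an integer $1\le M\le n/2$. Choose independently and uniformly an ordering of $X$, an integer $t\in[0,T-1]$, and a window $E$.

Let $S_i$ be the set of the first $i$ variables. Put $j=t+k_E$, so that $j<n/2$, and let $y$ be variable number $j+1$.

**Trigger** The triggers of a node $g$ at time $i$ are the members of
$$J_i(g)=\{x\in X : g\in R_E(S_i+x)\}.$$

The set $J_i(g)$ grows with $i$. We call the outcome of the experiment *calm* if every node $g$ satisfies:

- (a) if $|J_j(g)|<M$ and $y\in J_j(g)$, then $y\in J_t(g)$;
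- (b) if $|J_j(g)|\ge M$ and $y\in J_t(g)$, then $|J_t(g)|\ge M$.

**Lemma 2.** *The outcome fails to be calm with probability at most $4mkM/(nT)$.*

*Proof.* For any nondecreasing function $f$ with values in $[0,M]$,
$$\frac1T\sum_{t=0}^{T-1}\bigl(f(t+k_E)-f(t)\bigr)\le\frac{kM}{T},\tag{1}$$
because each increment $f(i+1)-f(i)$ is counted at most $k$ times.

Fix $g$. Given $t$, $E$ and the first $j$ variables in order, the sets $J_t(g)$ and $J_j(g)$ are determined, and $y$ is uniform over more than $n/2$ variables.

The number of choices of $y$ that violate (a) is at most $f(j)-f(t)$, where $f(i)=\min(M,|J_i(g)|)$. The number that violate (b) is at most $f'(j)-f'(t)$, where $f'(i)=M$ if $|J_i(g)|\ge M$ and $f'(i)=0$ otherwise. Both functions are nondecreasing and depend only on $E$ and the ordering. By (1), each violation has probability at most $2kM/(nT)$. Summing over the $m$ nodes gives the result. □

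### 3.3 Demands and Covers

Let $G_i=\bigcup_{E'\in\mathcal E}R_{E'}(S_i)$. The *reach* of a variable $x$ at a node $g$ is
$$W(g,x)=\bigcup\{E'\in\mathcal E : g\in R_{E'}(S_t+x)\}.$$
Neither $G_t$ nor the reach depends on $E$. If $x\in J_t(g)$, then $E\subseteq W(g,x)$.

Every window contains the centre, so (C1) gives the following fact.

(∗) *Let $\sigma$ be balanced and assign the centre to all of $S_t$. Then every node of $G_t$ holds in $\mu(\sigma)$, and so does every node $g$ with $\sigma(x)\in W(g,x)$ for some $x$.*

**Demand** A demand is a node $g\notin G_t\cup R_E(S_j)$ such that $y\in J_t(g)$ and $|J_t(g)|\ge M$.

For a demand $g$, the set $J_t(g)$ is disjoint from $S_j$, since $g\notin R_E(S_j)$.

**Cover** A cover assigns side values outside $E$ to some variables outside $S_j$. It uses each value at most $c$ times, and for every demand $g$ it gives some variable $x$ a value in $W(g,x)$.

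**Lemma 3.** *A calm outcome has no cover.*

*Proof.* Suppose that it has one. We extend the cover to an assignment $\sigma$. Give $S_t$ the centre, and distribute $S_j\setminus S_t$ over the side values of $E$, with $c$ variables for each. Use further variables to bring every other side value up to $c$ occurrences, and give the rest the spare value. There are enough variables because $t+k\le n$. The assignment is balanced and uses the centre exactly $t$ times.

We claim that every $g\in R_E(S_j+y)$ with $|J_j(g)|\ge M$ holds in $\mu(\sigma)$. We use induction on the order in which nodes enter this closure.

If $g\in R_E(S_j)$, it holds by (C1). If $g\notin R_E(S_j)$ but $y\in J_t(g)$, then $|J_t(g)|\ge M$ by (b). So $g$ lies in $G_t$ or is a demand, and it holds by (∗).

In the remaining case, $g$ lies in neither $R_E(S_j)$ nor $R_E(S_t+y)$. Each input comes from the domain of a single variable, so $g$ is not an input.

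- Suppose $g$ is a rule. Each premise $g'$ entered the closure earlier and has $J_j(g')\supseteq J_j(g)$. The premises hold by induction, and so does $g$.
- Suppose $g$ is a literal. It is the conclusion of a rule $\rho$ that entered earlier, so $y\in J_j(\rho)$. Since $y\notin J_t(g)$, we have $y\notin J_t(\rho)$. By (a), $|J_j(\rho)|\ge M$. Thus $\rho$ holds by induction, and so does $g$.

This proves the claim. By (C3), $J_j(o_t)$ contains all of $X\setminus S_j$, which includes $y$ and has more than $n/2\ge M$ elements. Hence $o_t$ holds in $\mu(\sigma)$, contradicting (C2). □

### 3.4 The Size of the Formula

We next measure how much room a demand leaves outside $E$.

**Margin** If $J_t(g)\ne\emptyset$, the margin $h(g)$ is the largest integer $h$ such that at least half of the variables $x\in J_t(g)$ satisfy $|W(g,x)\setminus E|\ge h$.

Let $\varphi$ be a nonnegative, nonincreasing function on the nonnegative integers. The *weight* of an outcome is the sum of $\varphi(h(g))$ over its demands. Let $\Phi$ be a number such that, for every union $W$ of windows,
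$$\frac1{|\mathcal E|}\sum_{E'\in\mathcal E,\ E'\subseteq W}\varphi(|W\setminus E'|)\le\Phi.\tag{2}$$

**Lemma 4.** *The expected weight is at most $2m\Phi/T$.*

*Proof.* Given $t$, $S_t$ and $E$, the variable $y$ is uniform in $X\setminus S_t$. By maximality of $h(g)$, more than half of the $x\in J_t(g)$ have $|W(g,x)\setminus E|\le h(g)$. The conditional expectation of the weight is therefore at most
$$\sum_{g\notin G_t,\ J_t(g)\neq\emptyset}\frac{|J_t(g)|}{n-t}\,\varphi(h(g))\ \le\ \frac2{n-t}\sum_{g\notin G_t}\ \sum_{x\in J_t(g)}\varphi(|W(g,x)\setminus E|).$$

A pair $(g,x)$ contributes only if $E\subseteq W(g,x)$. Averaging over $E$ and applying (2) gives at most $2\Phi P/(n-t)$, where $P$ is the number of pairs $(g,x)$ with $g\notin G_t$ and $W(g,x)\ne\emptyset$.

These are exactly the pairs with $x\notin S_t$ for which $g$ would belong to $G_{t+1}\setminus G_t$ if $x$ came next in the ordering. Thus $P/(n-t)$ is the conditional expectation of $|G_{t+1}|-|G_t|$. For every ordering, these differences sum to at most $m$. Averaging over the $T$ values of $t$ completes the proof. □

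**Theorem 1.** *Suppose that $F$ counts $\mathcal E$ and that every outcome of weight less than $1$ has a cover. Then*
$$|F|\ \ge\ \frac{n}{24\,(\Phi+2kM/n)}.$$

*Proof.* By Lemma 3, every calm outcome has weight at least $1$. Lemmas 2 and 4 and Markov's inequality give
$$1\le\frac{4mkM}{nT}+\frac{2m\Phi}{T}.$$
Now use $T\ge n/4$ and $m\le3|F|$. □

## 4 Bounds Consistency

Let the side values be $\pm1,\dots,\pm q$ and the spare value be $q+1$. Then $d=2q+2$ and $k=2qc$.

**Theorem 2.** *Let $1\le c\le q$ and $n\ge8(qc)^2\log_2(4qc)$. Every decomposition that enforces bounds consistency on $\mathcal U$, $\mathcal L$ or $\mathcal P$ has size at least $nqc/240$.*

*Proof.* Take as windows the $(q+1)^2$ intervals $[-a,b]$ with $0\le a,b\le q$. Set
$$M=2\lceil\log_2(qc)\rceil+2,\qquad\varphi(0)=1,\qquad\varphi(i)=\min\Bigl(1,\frac2{ci}\Bigr)\ \text{ for } i\ge1.$$
The hypothesis gives $n\ge4M(qc)^2$. Hence $k\le n/4$, $M\le n/2$ and $2kM/n\le1/(qc)$. By Lemma 1, the decomposition counts these windows.

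A union $W$ of windows is again a window. At most $i+1$ windows $E'\subseteq W$ have $|W\setminus E'|=i$, since $E'$ is determined by how many of the $i$ values are removed on the left. The left side of (2) is therefore at most
$$\frac1{q^2}\Bigl(1+\sum_{i=1}^{2q}\frac{2(i+1)}{ci}\Bigr)\le\frac{1+8q/c}{q^2}\le\frac9{qc}.$$
We take $\Phi=9/(qc)$. Theorem 1 gives the stated bound once we construct a cover for each outcome of weight less than $1$.

Fix such an outcome, with $E=[-a,b]$. Every demand $g$ has $\varphi(h(g))<1$, so $h(g)\ge1$ and $\varphi(h(g))=2/(c\,h(g))$. List the demands as $g_1,g_2,\dots$ by nondecreasing margin. The first $i$ of them contribute at least $2i/(c\,h(g_i))$ to the weight, and so
$$h(g_i)>2i/c.$$
Margins are at most $2q$, so there are fewer than $qc$ demands. Also, for at least $M/2$ variables $x\in J_t(g_i)$, the interval $W(g_i,x)$ has more than $2i/c$ values outside $E$. For each such $x$, it extends at least $\lceil i/c\rceil$ values beyond $E$ on one of the two sides.

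One variable may be useful to several demands, on different sides. To avoid a clash, label every variable *left* or *right* independently and uniformly. Say that $x\in J_t(g_i)$ *suits* $g_i$ if $W(g_i,x)$ extends at least $\lceil i/c\rceil$ values beyond $E$ on the side given by the label of $x$. No variable suits $g_i$ with probability at most $2^{-M/2}<1/(qc)$. Hence some labelling provides a suitable variable for every demand.

Fix this labelling and process the demands in order. For $g_i$, choose a suitable variable $x$; it lies outside $S_j$. If $x$ has no value yet, give it $-a-\lceil i/c\rceil$ or $b+\lceil i/c\rceil$, according to its label. If it already has a value, that value is on the same side and no farther from $E$. In both cases its value lies in $W(g_i,x)$. At most $c$ indices $i$ share a value of $\lceil i/c\rceil$, so no value is used more than $c$ times. This is a cover. □

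**Corollary 1.** *Let $d\ge4$ be even, $c=(d-2)/2$ and $n\ge d^4\log_2d$. Every decomposition that enforces bounds consistency on $\mathcal U$, $\mathcal L$ or $\mathcal P$ has size at least $n(d-2)^2/960$.*

*Proof.* Apply Theorem 2 with $c=q$, noting that $8q^4\log_2(4q^2)=(2q)^4\log_2(2q)$. □

The interface has $\Theta(nd)$ literals. At $n=\lceil d^4\log_2d\rceil$ the lower bound is $(nd)^{6/5-o(1)}$, whereas the algorithm of [8] propagates $\mathcal U$ and $\mathcal L$ in linear time after sorting.

## 5 Domain Consistency

With a larger bound $c$, the method applies to any family of windows.

**Theorem 3.** *Let $\mathcal E$ be a family of $r\ge1$ windows over $p\ge1$ side values. Let $c=r$ and $n\ge8p^2r^2(\lceil\ln r\rceil+1)$. Every formula that counts $\mathcal E$ has size at least $nr/60$.*

*Proof.* Set $M=2p(\lceil\ln r\rceil+1)$, $\varphi(0)=1$, and $\varphi(i)=1/r$ for $i\ge1$. Since $k=pr$ and $n\ge4Mpr^2$, we have $k\le n/4$, $M\le n/2$ and $2kM/n\le1/(2r)$. At most one window equals a given set $W$, so (2) holds with $\Phi=2/r$.

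An outcome of weight less than $1$ has fewer than $r$ demands, all of positive margin. For each demand $g$, at least $M/2$ variables $x\in J_t(g)$ therefore have a side value in $W(g,x)\setminus E$.

Draw a side value for every variable, independently and uniformly. The probability that none of these variables $x$ draws a value in $W(g,x)\setminus E$ is at most $(1-1/p)^{M/2}<1/r$. So some draw serves all the demands. Keep one serving variable for each demand. Fewer than $r=c$ variables are kept, so they form a cover. Theorem 1 gives the result. □

**Corollary 2.** *Let $d\ge3$, $c=2^{d-2}$ and $n\ge d^34^d$. Every decomposition that enforces domain consistency on $\mathcal U$, $\mathcal L$ or $\mathcal P$ has size at least $n2^d/240$.*

*Proof.* Apply Lemma 1 and Theorem 3 to all $r=2^{d-2}$ windows. □

## 6 Nearly Matching Decompositions

We now check that both corollaries are nearly tight for the *ubc*. The construction combines known ideas: the counters of [2] and the sorting network encoding of [7].

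We use two published results. First, there are sorting networks with $n$ inputs and $O(n\log n)$ comparators [1]. Second, let $C(H)$ be the number of variables whose domains lie in $H$. A *ubc* is satisfiable if and only if $C(H)\le u(H)$ for all $H\subseteq D$ [11, Lemma 1]. When the domains are intervals it suffices to test intervals, because both sides add up over the maximal intervals of $H$.

**Theorem 4.** *A ubc with $u_0=N\in[0,n]$ and arbitrary constant bounds on the other values has a decomposition of size $O(nd^2\log n)$ that enforces bounds consistency. It also has one of size $O(n2^d(d+\log n))$ that enforces domain consistency.*

*Proof.* Include the channelling clauses. Let $H$ range over the intervals of $D$ in the first case and over its nonempty subsets in the second. For each $x\in X$, introduce a Boolean variable $A_{x,H}$ meaning $x\in H$.

- For bounds consistency and $H=[a,b]$, add the clause $[x\ge a]\wedge[x\le b]\to A_{x,H}$.
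- For domain consistency, add $A_{x,H}\vee\bigvee_{v\notin H}[x=v]$, and add $[x=v]\to A_{x,H}$ for each $v\in H$.

For each $H$, feed the $A_{x,H}$ to a sorting network with outputs $s_1\ge\dots\ge s_n$. A comparator with inputs $\alpha,\beta$ and outputs $\gamma\ge\delta$ contributes the clauses $\alpha\to\gamma$, $\beta\to\gamma$ and $\alpha\wedge\beta\to\delta$. If $0\notin H$, add $\neg s_{u(H)+1}$. If $0\in H$, add $s_{u(H\setminus\{0\})+i}\to[N\ge i]$ for $i\ge1$. Omit clauses that mention an output beyond $s_n$. Every solution extends to a model, and the sizes are as stated.

If $i$ inputs of a network are true, unit propagation derives $s_1,\dots,s_i$. If moreover $s_{i+1}$ is false, it derives the negation of every other input. Indeed, raising one more input from $0$ to $1$ changes the wires along a single path ending at $s_{i+1}$. Each step of this path is a clause whose other premise, if any, is already true. Falsity therefore propagates backwards along the path.

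Consider a fixpoint without conflict. For every $H$ we have $C(H)\le u(H)$ with $u_0=\min(dom(N))$. Hence all values of $N$ have supports.

Suppose that a value $v$ of some $x\in X$ has no support, where $v$ is a bound of $x$ in the first case. Take $u_0=\max(dom(N))$. Fixing $x=v$ then violates the inequality for some $H$. This set satisfies $v\in H$, $dom(x)\not\subseteq H$ and $C(H)=u(H)<n$. So $s_{C(H)+1}$ is false in its network, and $A_{x,H}$ is false. The clauses for $A_{x,H}$ then remove $v$, a contradiction. □

## 7 Conclusions

We proved that a clausal decomposition of a *gcc* with one variable bound can require size $\Omega(nd^2)$ for bounds consistency when $n\ge d^4\log_2d$, and $\Omega(n2^d)$ for domain consistency when $n\ge d^34^d$. For the *ubc*, both bounds are tight within a factor $O(\log n)$. In this setting, the pruning of the linear time propagators cannot be obtained from a formula of nearly linear size.

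The proof needs the formula to draw a conclusion at each of many counts $t$. A lone *gcc* with constant bounds need only react when a set of values becomes tight, and that case remains open. So does the case where $n$ and $d$ are comparable.

## References

1. M. Ajtai, J. Komlós, and E. Szemerédi. An $O(n\log n)$ sorting network. In *STOC-1983*, pages 1–9.
2. C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, and T. Walsh. Decompositions of all different, global cardinality and related constraints. In *IJCAI-2009*. arXiv:0905.3755.
3. C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper, and T. Walsh. Decomposition of the NValue constraint. In *CP-2010*. arXiv:1007.0603.
4. C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *IJCAI-2009*. arXiv:0905.3757.
5. B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. ECCC Report TR25-102, 2025.
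6. C. Drescher and T. Walsh. A translational approach to constraint answer set solving. arXiv:1007.4114, 2010.
7. N. Eén and N. Sörensson. Translating pseudo-Boolean constraints into SAT. *J. on Satisfiability, Boolean Modeling and Computation*, 2:1–26, 2006.
8. I. Katriel and S. Thiel. Fast bound consistency for the global cardinality constraint. In *CP-2003*.
9. P. Kučera, P. Savický, and V. Vorel. A lower bound on CNF encodings of the at-most-one constraint. *Theoretical Computer Science*, 762:51–73, 2019.
10. O. Ohrimenko, P. J. Stuckey, and M. Codish. Propagation = lazy clause generation. In *CP-2007*, pages 544–558.
11. C.-G. Quimper, P. van Beek, A. López-Ortiz, A. Golynski, and S. B. Sadjad. An efficient bounds consistency algorithm for the global cardinality constraint. In *CP-2003*.
12. A. Rao. Monotone circuit lower bounds from spread matchings. ECCC Report TR26-129, revision 4, 2026.
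13. A. A. Razborov. Lower bounds on monotone complexity of the logical permanent. *Mathematical Notes*, 37:485–493, 1985.
14. J.-C. Régin. Generalized arc consistency for global cardinality constraint. In *AAAI-1996*, pages 209–215.
15. R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.
16. A. Wigderson. The fusion method for lower bounds in circuit complexity. In *Combinatorics, Paul Erdős is Eighty*, volume 1, 1993.
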